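# Non-Gaussian Walk-Sums and Polynomial-Time Inference in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malioutov, Johnson and Willsky (2006) expressed Gaussian inference through sums over walks, and asked whether non-Gaussian and self-avoiding walk-sums can be approximated efficiently. We give polynomial-time algorithms for both. Our main result concerns attractive models whose variables have at most four components and whose node densities are log-concave functions of the squared length. For these models we sample, approximate the partition function, and estimate means and covariances in randomized polynomial time, on every graph and at every temperature. The class includes the classical Heisenberg and $O(4)$ ferromagnets, as well as scalar models without the Lee–Yang property. The proof bounds the covariances of increasing functions, using a walk-sum for scalar variables and a rotation for vector variables, and converts this bound into a spectral gap. We also show that walk-summability is the exact spectral threshold for approximating self-avoiding walk-sums with non-negative weights.

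**Keywords:** non-Gaussian graphical models, walk-sum analysis, approximate counting, Heisenberg ferromagnet, self-avoiding walks

## 1. Introduction

A graphical model is *attractive* if every edge encourages its two variables to align. In the Gaussian case, Malioutov et al. (2006) showed that valid attractive models are *walk-summable*: each covariance is an absolutely convergent sum over walks. They deduced that belief propagation converges on such models, whatever the graph. Their paper ends by pointing to the non-Gaussian walk-sums of Brydges et al. (1983) and the self-avoiding walk-sums of Fisher (1967), and asks for efficient ways to approximate them.

Non-Gaussian models raise a new difficulty. A Gaussian model ceases to exist when its couplings become too strong. A model with lighter tails passes instead into an ordered phase, where correlations need not decay and single-site samplers can take exponential time. An algorithm for the whole class must work on both sides of this transition.

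The basic result of this kind is due to Jerrum and Sinclair (1993), who approximate the partition function of any ferromagnetic Ising model in polynomial time. Randall and Wilson (1999) derived a sampler. These algorithms extend to scalar laws that can be built from blocks of Ising spins, such as the $\phi^4$ law (Simon and Griffiths, 1973). The canonical-path method behind them has been developed further by McQuillan (2013) and Huang et al. (2016). Bravyi and Gosset (2017) treat quantum XY ferromagnets, whose large-spin limit is the two-component rotor model, by a reduction to matchings.

Other guarantees restrict the temperature. Bauerschmidt and Bodineau (2019) treat vector models under a spectral condition. Bauerschmidt and Dagallier (2024) reach the Ising critical point using an inequality of Ding et al. (2023), which Abdelghani et al. (2026) and Ho (2026) extend to further scalar laws. We know of no earlier polynomial-time algorithm, valid on all graphs and at all temperatures, for classical ferromagnets with three or four components, or for the full scalar class of Brydges et al.

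We give such an algorithm (Theorem 7). It allows $N\le4$ components and node densities $e^{-U_i(|x_i|^2)}$ with arbitrary convex $U_i$. Gaussian models, for which $U_i$ is linear, lie on the boundary of this class. We split each variable into amplitudes and directions, and run a Gibbs sampler on the amplitudes. This sampler is monotone, so its spectral gap can be tested on increasing functions alone. For those functions, a walk-sum or a rotation supplies the estimate we need.

For self-avoiding walk-sums we give a relative-error algorithm for all walk-summable non-negative weights (Theorem 10). The problem becomes NP-hard as soon as the spectral radius may exceed one by a fixed amount (Proposition 11).

Several ingredients are classical. The walk representation is due to Brydges et al. (1982). The scalar case of Proposition 3 is a variant of the Gaussian inequality of Brydges et al. (1983) and follows their method, while the vector case is a Ward identity. Splitting a spin into blocks of dimension at most two goes back to Dunlop (1976), and positive association of the amplitudes appears in Chayes (1998) and Campbell and Chayes (1998). Embedded Ising models underlie the cluster algorithms of Wolff (1989) and Brower and Tamayo (1989). That a monotone sampler has an increasing slowest mode was used by Nacu (2003). Our contribution is to show that these facts together force a polynomial spectral gap at every temperature.

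Section 2 defines the models and lists the results we use. Section 3 proves the covariance bound, and Section 4 turns it into an algorithm. Section 5 treats self-avoiding walks, and Section 6 concludes. The more routine proofs are in Appendix A.

## 2. Preliminaries

We first describe the models (Section 2.1), and then recall some facts about positive dependence and the Ising model (Section 2.2).

### 2.1 Attractive Models with Radial Potentials

Let $G=(V,E)$ be a graph with $n$ nodes, each carrying a variable $x_i\in\mathbb R^N$. Fix a unit vector $e$. We study

$$p(dx)=\frac1Z\,e^{H(x)}\prod_{i\in V}\nu_i(dx_i),\qquad H(x)=\sum_{\{i,j\}\in E}r_{ij}\,x_i\cdot x_j+\sum_{i\in V}h_i\,x_i\cdot e,\tag{1}$$

where $r_{ij},h_i\ge0$. Let $R=(r_{ij})$ be the symmetric weight matrix, with zero diagonal, and let $\Gamma=\sum_{E}r_{ij}+\sum_Vh_i$. The model is *admissible* if each probability measure $\nu_i$ is of one of two kinds:

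- A *sphere node* has the uniform law on the unit sphere of $\mathbb R^N$.
- A *soft node* has density proportional to $g_i(|x_i|^2)$, where $g_i(t)=e^{-U_i(t)}\mathbf 1\{t\le1\}$ and $U_i$ is convex and $\Lambda$-Lipschitz on $[0,1]$.

The radius one is a normalization, since other radii can be absorbed into $r$ and $h$. Unbounded variables are treated in Corollary 8. Running times count arithmetic operations, uniform random draws and evaluations of the $U_i$.

**Example 1.** If all nodes are sphere nodes and $h=0$, we call (1) a *sphere model*. For $N=1,2,3,4$ these are the Ising, XY, Heisenberg and $O(4)$ ferromagnets. The potential $U(t)=\lambda t^2-bt$ with $\lambda>0$ gives the $|\phi|^4$ model, with a well of any depth. The potential $U(t)=t^{p/2}$ with $p>2$ gives the density $e^{-|x|^p}$. For $N=1$ and $p$ not an even integer, its Fourier transform has non-real zeros (Pólya, 1923). It therefore lacks the Lee–Yang property shared by laws built from Ising spins.

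### 2.2 Total Positivity and the Ising Model

Order vectors coordinatewise, and read "increasing" in the weak sense. A non-negative function $f$ on a product of subsets of $\mathbb R$ is *totally positive* (MTP$_2$) if

$$f(y)f(y')\le f(y\vee y')f(y\wedge y')\quad\text{for all }y,y'.$$

Products of MTP$_2$ functions are MTP$_2$. If $g$ is log-concave, then $g(a-b)$ is MTP$_2$ in $(a,b)$. We use the following published results.

**(F1)** Under an MTP$_2$ density or mass function, any two bounded increasing functions have non-negative covariance. Marginals of MTP$_2$ functions are MTP$_2$ (Fortuin et al., 1971; Karlin and Rinott, 1980).

**(F2)** In a sphere model with $N\in\{1,2\}$, we have $\mathbb E[x_i\cdot x_j]\ge0$ and $\operatorname{cov}(x_i\cdot x_k,\;x_j\cdot x_l)\ge0$ for all $i,j,k,l$ (Griffiths, 1967; Ginibre, 1970).

**(F3)** For a sphere model with $N=1$, one can estimate $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and sample within total variation distance $\varepsilon$. Both take time polynomial in $n$, $\Gamma$ and $1/\varepsilon$ (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

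## 3. Walk-Sums and Amplitudes

Throughout this section all nodes are soft and $h=0$. Section 4.3 reduces the general case to this one.

### 3.1 Non-Gaussian Walk-Sums

Let $N=1$, and write $x^2=(x_i^2)_{i\in V}$. A walk $w=(w_0,\dots,w_l)$ has weight $\phi(w)=\prod_{k=1}^l r_{w_{k-1}w_k}$. A *timed walk* also has holding times $s_0,\dots,s_l\ge0$. Its *local time* $\tau\in[0,\infty)^V$ is given by $\tau_v=\sum_{k:w_k=v}s_k$. On timed walks from $i$ to $j$ we put the measure

$$\mu_{ij}=\sum_{w:i\to j}\phi(w)\prod_{k=0}^{l(w)}\frac{ds_k}{2}.$$

**Lemma 1 (Walk-sum representation; Brydges et al., 1982)** *If $\Phi:[0,\infty)^V\to\mathbb R$ is bounded, measurable and zero outside $[0,1]^V$, then*

$$\int x_ix_j\,\Phi(x^2)\,e^{H(x)}dx=\int d\mu_{ij}\int\Phi(x^2+\tau)\,e^{H(x)}dx.$$

A proof is included in Appendix A. Define

$$Y(\tau)=\int e^{H(x)}\prod_v g_v(x_v^2+\tau_v)\,dx,$$

which is positive exactly when $\tau\in[0,1)^V$. For such $\tau$, let $\mathbb E_\tau$ denote expectation under the normalized integrand. Thus $\mathbb E_0=\mathbb E$ is expectation under $p$. Lemma 1 gives

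$$Y(0)\,\mathbb E[x_ix_jF(x^2)]=\int d\mu_{ij}\;Y(\tau)\,\mathbb E_\tau[F(x^2+\tau)].\tag{2}$$

With $F=1$, this writes the covariance as a walk-sum. In the Gaussian case $g_v(t)=e^{-t/2}$, the holding times integrate to one, and we recover the formula $P_{ij}=\sum_{w:i\to j}\phi(w)$ of Malioutov et al. (2006).

### 3.2 Amplitudes

For $N=1$, put $N_1=1$ and $t_i=x_i^2$. The *amplitude vector* is $y=t$.

For $N\in\{2,3,4\}$, write $N=N_1+N_2$ with $N_1,N_2\in\{1,2\}$, and split $x_i=(x_i',x_i'')$ accordingly. Put $t_i=|x_i'|^2$ and $u_i=|x_i''|^2$. The amplitude vector is

$$y=(t_i,\;1-u_i)_{i\in V}.$$

The second block is reversed because the two blocks compete for length. In all cases $y\in[0,1]^m$ with $m\le2n$.

Let $\Xi_d(t)$ be the partition function of the $d$-component sphere model with couplings $r_{ij}\sqrt{t_it_j}$. Given $y$, the directions of the two blocks form independent sphere models, with partition functions $\Xi_{N_1}(t)$ and $\Xi_{N_2}(u)$. In polar coordinates, $y$ therefore has density proportional to

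$$\Psi(y)\prod_i t_i^{N_1/2-1}u_i^{N_2/2-1}\mathbf 1\{t_i+u_i\le1\},\qquad \Psi(y)=\Xi_{N_1}(t)\,\Xi_{N_2}(u)\prod_ie^{-U_i(t_i+u_i)}.\tag{3}$$

For $N=1$, set $u=0$ and omit the factors belonging to the second block. To define $\Psi$ on the whole cube, we let $U_i(t)=U_i(1)$ for $t>1$. This does not affect the density.

**Lemma 2 (Amplitudes are totally positive)** *For $N\le4$, the density of $y$ is MTP$_2$. For $N=1$, the same holds for the density of $x^2$ under every $\mathbb E_\tau$.*

**Proof.** Put $a_i=\sqrt{t_i}$, and let $s_i$ denote the spins of the sphere model defining $\Xi_d(t)$. For $i\ne j$ and $d\le2$, (F2) gives

$$\frac{\partial^2\log\Xi_d}{\partial a_i\,\partial a_j}=r_{ij}\,\mathbb E[s_i\cdot s_j]+\sum_{k,l}r_{ik}r_{jl}\,a_ka_l\operatorname{cov}(s_i\cdot s_k,\;s_j\cdot s_l)\ge0.$$

Hence $\Xi_d$ is MTP$_2$, and it remains so when all its arguments are reversed. The factor $g_i(t_i+u_i)$ is a log-concave function of the difference $t_i-(1-u_i)$, so it is MTP$_2$. Every other factor depends on a single coordinate. For $N=1$, passing to $\mathbb E_\tau$ changes only single-coordinate factors. □

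### 3.3 A Covariance Bound for Increasing Functions

The following estimate is the basis of our analysis. Its constant does not depend on the graph, the couplings or the potentials.

**Proposition 3 (Covariance bound)** *Let $N\le4$. For every increasing Lipschitz function $F$ on $[0,1]^m$ and every coordinate $a$,*

$$\operatorname{cov}(F(y),y_a)\le2\sum_{b=1}^m\mathbb E[\partial_bF(y)].\tag{4}$$

**Proof.** Extend $F$ to $\mathbb R^m$ by clamping its arguments to $[0,1]$, and mollify it. Since $y$ has a density, both sides of (4) pass to the limit. So we may assume that $F$ is smooth and increasing on $\mathbb R^m$.

*Scalar variables.* Put

$$\psi(\tau)=\mathbb E_\tau[F(x^2+\tau)],\qquad \psi_j(\tau)=\mathbb E_\tau[\partial_jF(x^2+\tau)]\ge0.$$

Applying (2) to $F$ and to the constant $1$ gives

$$Y(0)\operatorname{cov}(F,x_i^2)=\int d\mu_{ii}\;Y(\tau)\,\big(\psi(\tau)-\psi(0)\big).\tag{5}$$

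Let $\tau\le\tau'$ lie in $[0,1)^V$. The density of $\mathbb E_{\tau'}$ relative to $\mathbb E_\tau$ is proportional to $\prod_vg_v(x_v^2+\tau_v')/g_v(x_v^2+\tau_v)$. By log-concavity, this is a decreasing function of $x^2$. Lemma 2 and (F1) therefore give

$$\psi(\tau')-\psi(\tau)\le\mathbb E_\tau\big[F(x^2+\tau')-F(x^2+\tau)\big].\tag{6}$$

Now fix a timed walk with $Y(\tau)>0$ and total duration $T$. Let $j(s)$ be its position at time $s$, and let $\tau(s)$ be its local time up to then. Sum (6) over a partition of $[0,T]$ containing the jump times, and let the mesh tend to zero. The functions $\psi_j$ are continuous on $[0,1)^V$, so

$$\psi(\tau)-\psi(0)\le\int_0^T\psi_{j(s)}(\tau(s))\,ds.\tag{7}$$

Cutting the walk at time $s$ produces timed walks $i\to j$ and $j\to i$, with local times $\tau^1$ and $\tau^2$. The cut splits one holding time in two. It therefore maps the measure $d\mu_{ii}\,ds$ to $2\sum_jd\mu_{ij}\,d\mu_{ji}$. Substituting (7) in (5),

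$$Y(0)\operatorname{cov}(F,x_i^2)\le2\sum_j\int d\mu_{ij}\;\psi_j(\tau^1)\int d\mu_{ji}\;Y(\tau^1+\tau^2).$$

By Lemma 1, the inner integral equals $Y(\tau^1)\,\mathbb E_{\tau^1}[x_jx_i]$, which is at most $Y(\tau^1)$. We now sum the remaining walk by applying (2) to $\partial_jF$:

$$\operatorname{cov}(F,x_i^2)\le2\sum_j\mathbb E[x_ix_j\,\partial_jF]\le2\sum_j\mathbb E[\partial_jF].$$

*Vector variables.* Let $\xi_j$ and $\zeta_j$ be the first components of $x_j'$ and $x_j''$. The law $p$ is invariant under simultaneous rotation of all the pairs $(\xi_j,\zeta_j)$. The generator of this rotation is $D=\sum_j(\zeta_j\partial_{\xi_j}-\xi_j\partial_{\zeta_j})$. Writing $z_j=1-u_j$, we have

$$D(\xi_i\zeta_i)=\zeta_i^2-\xi_i^2,\qquad DF=2\sum_j\xi_j\zeta_j\,(\partial_{t_j}+\partial_{z_j})F.$$

Invariance gives $\mathbb E[D(F\xi_i\zeta_i)]=0$. Since $|\xi_j\zeta_j|\le\frac12$ and $F$ is increasing,

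$$\mathbb E\big[F\,(\xi_i^2-\zeta_i^2)\big]=\mathbb E[\xi_i\zeta_i\,DF]\le\frac12\sum_b\mathbb E[\partial_bF].$$

Symmetry within each block gives $\mathbb E[\xi_i^2-\zeta_i^2\mid y]=t_i/N_1-u_i/N_2$, and this variable has mean zero. The left side above is thus

$$\frac{\operatorname{cov}(F,t_i)}{N_1}+\frac{\operatorname{cov}(F,z_i)}{N_2}.$$

Both covariances are non-negative by Lemma 2 and (F1). As $N_1,N_2\le2$, each is at most $\sum_b\mathbb E[\partial_bF]$. □

## 4. Inference in Polynomial Time

We show that a bound such as (4) implies a spectral gap (Section 4.1). We then transfer it to a finite grid (Section 4.2) and assemble the algorithm (Section 4.3).

### 4.1 A Spectral Gap from Increasing Functions

Let $K$ have an MTP$_2$ law $\pi$ on $\{0,\dots,M\}^m$, with support $\Omega$. The *Gibbs sampler* resamples a uniformly chosen coordinate given the others. Its transition operator $Q=\frac1m\sum_b\mathbb E[\,\cdot\mid K_{-b}]$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Its Dirichlet form is

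$$\mathcal E(f,f')=\mathbb E[f\,(I-Q)f']=\frac1m\sum_b\mathbb E\operatorname{cov}(f,f'\mid K_{-b}).$$

The spectral gap is the infimum of $\mathcal E(f,f)/\operatorname{var}f$ over non-constant $f$. Let $S(K)=\sum_aK_a$.

An increasing function $F$ on $\Omega$ extends to an increasing function on the grid. At a point $k$, take the largest value of $F$ below $k$, or $\min F$ if no point of $\Omega$ lies below $k$. Hence (F1) applies to increasing functions on $\Omega$.

**Lemma 4 (Gap criterion)** *Let $A\ge1$, and suppose that $\operatorname{cov}(F,S)\le A\,\mathcal E(F,S)$ for every increasing $F$ on $\Omega$. Then the spectral gap is at least $1/A$.*

**Proof.** First, $Q$ preserves increasing functions. Indeed, if $k\le k'$ lie in $\Omega$ and $c<c'$, total positivity gives

$$\pi(c',k_{-b})\,\pi(c,k'_{-b})\le\pi(c,k_{-b})\,\pi(c',k'_{-b}).$$

So the two conditional laws of coordinate $b$ are ordered in likelihood ratio, and hence stochastically.

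Let $c_l=\operatorname{cov}(Q^lS,S)$. The hypothesis with $F=Q^lS$ reads $c_l\le A(c_l-c_{l+1})$. Therefore $c_l\le(1-1/A)^lc_0$.

Let $f$ be a mean-zero eigenfunction of $Q$, with eigenvalue $\lambda\ge0$. For $C=\max f-\min f$, both $CS+f$ and $CS-f$ are increasing. By (F1) and self-adjointness,

$$0\le\operatorname{cov}\big(Q^l(CS+f),\;CS-f\big)=C^2c_l-\lambda^l\operatorname{var}f.$$

Letting $l\to\infty$ shows that $\lambda\le1-1/A$. □

### 4.2 Rounded Amplitudes

We return to the setting of Section 3. For an integer $M$, put

$$\eta=4\Gamma M^{-1/2}+2n\Lambda M^{-1}.$$

Changing each amplitude by at most $1/M$ changes each $\sqrt{t_it_j}$ and each $\sqrt{u_iu_j}$ by at most $2M^{-1/2}$. Consequently,

$$\|y-y'\|_\infty\le1/M\quad\Longrightarrow\quad|\log\Psi(y)-\log\Psi(y')|\le\eta.\tag{8}$$

Choose $M$ so that $\eta\le1$.

We round $y$ at random. Let $\theta_a$ be the fractional part of $My_a$. Independently for each $a$, let $K_a=\lfloor My_a\rfloor+1$ with probability $\theta_a$, and let $K_a=\lfloor My_a\rfloor$ otherwise. Then

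$$\mathbb E[K_a\mid y]=My_a,\qquad \Pr(K_a=k\mid y)=(1-|My_a-k|)_+.$$

The last expression is log-concave in $My_a-k$. So the joint law of $(y,K)$ is MTP$_2$, and by (F1) so is the law $\pi$ of $K$.

**Lemma 5 (Rounding is non-degenerate)** *For every coordinate $b$, almost surely,*

$$\mathbb E\big[\theta_b(1-\theta_b)\;\big|\;K_{-b},\lfloor My_b\rfloor\big]\ge\frac1{4000}.$$

The calculation is in Appendix A.

**Proposition 6 (Amplitudes mix rapidly)** *For $N\le4$, the Gibbs sampler for $\pi$ has spectral gap at least $1/(12000\,m^2M^2)$.*

**Proof.** Let $F$ be increasing on the grid. Let $\Delta_b\ge0$ be the increase in $F$ when coordinate $b$ moves from $\lfloor My_b\rfloor$ to $\lfloor My_b\rfloor+1$, with the other coordinates fixed at $K_{-b}$.

The function $\tilde F(y)=\mathbb E[F(K)\mid y]$ is the piecewise multilinear interpolation of $F$. It is increasing and Lipschitz, and almost everywhere

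$$\partial_b\tilde F=M\,\mathbb E[\Delta_b\mid y],\qquad \operatorname{cov}(F,K_b\mid y)=\theta_b(1-\theta_b)\,\mathbb E[\Delta_b\mid y].$$

Conditioning on $y$ and applying Proposition 3,

$$\operatorname{cov}(F,S)=M\sum_a\operatorname{cov}(\tilde F,y_a)+\sum_b\mathbb E[\theta_b(1-\theta_b)\Delta_b]\le3mM^2\sum_b\mathbb E\Delta_b.\tag{9}$$

Next we bound the Dirichlet form from below. Given $K_{-b}$, both $\mathbb E[F\mid K_{-b},y_b]$ and $\mathbb E[K_b\mid K_{-b},y_b]$ are increasing functions of the single variable $y_b$. Their conditional covariance is therefore non-negative. By the law of total covariance,

$$\mathbb E\operatorname{cov}(F,S\mid K_{-b})\ge\mathbb E\operatorname{cov}(F,K_b\mid K_{-b},y_b)=\mathbb E[\theta_b(1-\theta_b)\Delta_b]\ge\frac{\mathbb E\Delta_b}{4000}.$$

The last step uses Lemma 5 and the fact that $\Delta_b$ depends only on $K_{-b}$ and $\lfloor My_b\rfloor$. Hence $\sum_b\mathbb E\Delta_b\le4000\,m\,\mathcal E(F,S)$. Combining this with (9), Lemma 4 applies with $A=12000\,m^2M^2$. □

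### 4.3 The Algorithm

**Theorem 7 (Inference in admissible models)** *Let $N\in\{1,2,3,4\}$. There are randomized algorithms which, given an admissible model on any graph and $\varepsilon\in(0,1)$, perform the following tasks in time polynomial in $n$, $\Gamma$, $\Lambda$ and $1/\varepsilon$:*

*(i) draw a sample whose law is within total variation distance $\varepsilon$ of $p$;*

*(ii) estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;*

*(iii) estimate all means and covariances within additive error $\varepsilon$, with probability at least $3/4$.*

**Proof.** It suffices to obtain errors $O(\varepsilon)$.

*Step 1: Sampling suffices.* The variables are bounded, so (iii) follows by averaging samples. For (ii), let $Z_k$ be the partition function with $H$ replaced by $kH/J$, where $J=\lceil\Gamma\rceil+1$. These models are admissible, with $Z_0=1$ and $Z_J=Z$. The ratio $Z_{k+1}/Z_k$ is the mean of $e^{H/J}$ in the $k$th model, and $|H/J|\le1$. So polynomially many sufficiently accurate samples estimate every ratio within $1\pm\varepsilon/J$.

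*Step 2: Removing the field.* Add a sphere node $0$ with couplings $r_{0i}=h_i$, and set the field to zero. Given $x_0$, the other variables follow (1) with $e$ replaced by $x_0$. So we may sample the enlarged model and then apply an orthogonal map taking $x_0$ to $e$.

*Step 3: Removing sphere nodes.* Replace each sphere node by a soft node with $U(t)=-\Lambda't$, and report $x_i/|x_i|$ at that node. Under the new node law, $d_i=1-|x_i|^2$ is independent of the direction and has density proportional to $(1-d)^{N/2-1}e^{-\Lambda'd}$ on $[0,1]$. Thus $\mathbb Ee^{\Gamma d_i}=1+O(\Gamma/\Lambda')$ whenever $\Lambda'\ge2\Gamma+2$.

Normalizing these variables changes $H$ by at most $\Gamma\sum_id_i$. After integrating out the $d_i$, the reported law has density $\exp(\pm O(n\Gamma/\Lambda'))$ relative to the target. Taking $\Lambda'=2n(\Gamma+1)/\varepsilon$ brings us to the setting of Section 3.

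*Step 4: Sampling with a subroutine.* Suppose that (i) and (ii) are available for sphere models with $N_1$ and $N_2$ components. Choose a polynomially large $M$ with $\eta\le\varepsilon$.

Call the *reference law* the law of $(y,K)$ when the $x_i$ are independent and uniform on the unit ball. Let $q$ be the corresponding law of the one or two labels $K_{(i)}$ at a node $i$. Each non-zero value of $q$ is at least a constant times $M^{-2}$, as shown in the proof of Lemma 5. These values can therefore be estimated to any inverse-polynomial relative accuracy by direct simulation. Define

$$\hat\pi(K)\propto\Psi(K/M)\prod_iq(K_{(i)}).$$

The sampler has three stages.

1. Draw $K$ from $\hat\pi$ by running its Gibbs sampler.
2. Draw $y$ from the reference law conditioned on $K$, by rejection sampling separately at each node.
3. Given $y$, draw the directions of each block from its sphere model.

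By (3), the true law of $(y,K)$ has density proportional to $\Psi(y)$ relative to the reference law. If stages 1 and 2 are exact, their output has density proportional to $\Psi(K/M)$. By (8), the two laws agree pointwise within a factor $e^{\pm2\eta}$. The output $x$ is then within $O(\varepsilon)$ of $p$.

It remains to bound the cost of stage 1. We have just seen that $\hat\pi/\pi\in[e^{-2\eta},e^{2\eta}]$. Both $\operatorname{var}f$ and $\mathbb E\operatorname{var}(f\mid K_{-b})$ are minima of expected squares, so each changes by a factor at most $e^{2\eta}$ between these laws. By Proposition 6, the gap for $\hat\pi$ is at least $e^{-4}/(12000\,m^2M^2)$. Also, on the support,

$$\log(1/\hat\pi(K))=O(\Gamma+n\Lambda+n\log(M+1)).$$

Hence a polynomial number $T$ of steps, started from a draw of the reference law, reaches $\hat\pi$ within $\varepsilon$.

Each step needs at most $M+1$ values of $\Psi$, that is, partition functions of sphere models with total coupling at most $\Gamma$. We compute these, and the values of $q$, to relative error $\varepsilon/T$. Medians of repeated estimates make the total failure probability at most $\varepsilon$. The resulting trajectory can be coupled to the exact one with failure probability $O(\varepsilon)$. Stages 2 and 3 also take polynomial time and contribute error $O(\varepsilon)$.

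*Step 5: Supplying the subroutine.* For $N=1$ and $N=2$, every block has one component, so (F3) supplies the subroutine. This proves the theorem for $N\le2$, and in particular for two-component sphere models. Those supply the subroutine for $N=3$ and $N=4$. The nesting has constant depth, so the total time is polynomial. □

**Corollary 8 (Unbounded variables)** *Let $N\le4$, and let every node have density proportional to $e^{-U(|x|^2)}$ on $\mathbb R^N$. Suppose $U$ is a fixed polynomial of degree at least two that is convex on $[0,\infty)$, or $U(t)=t^{p/2}$ for a fixed $p>2$. Then tasks (i) and (ii) can be performed in time polynomial in $n$, $\Gamma$ and $1/\varepsilon$.*

The proof, by truncation, is in Appendix A. As in the Gaussian case, the results extend to non-frustrated couplings by negating some variables, provided the resulting fields are non-negative.

Each of the structural assumptions has a purpose. With frustrated couplings, approximating $Z$ is NP-hard already for Ising spins (Jerrum and Sinclair, 1993). With fields of both signs, it is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007), a problem believed to be intractable.

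Some restriction on the node laws is needed as well. Give $x_i\in\{\pm\frac12,\pm1\}$ the symmetric weights $e^{(f_i-h)|x_i|}$, and apply a large field $h$ at every node. Negative values become negligible. What remains is an attractive two-state model with arbitrary fields $f_i$, which is the problem of Goldberg and Jerrum.

## 5. Self-Avoiding Walk-Sums

We turn to the other sums named by Malioutov et al. (2006). Let $G$ be connected, with positive rational edge weights. Define

$$\sigma_{ij}=\sum_{\substack{w:i\to j\\ \text{no node repeated}}}\phi(w),\qquad B=\max_i\sum_j\sigma_{ij}^2.$$

Thus $\sigma_{ii}=1$. The quantity $B$ is known as the bubble diagram. Recall that $R$ is walk-summable if its spectral radius satisfies $\rho(R)<1$.

We use a chain that adds or removes the last step of a walk, as in Berretti and Sokal (1985) and Randall and Sinclair (2000). We weight each walk according to its endpoint, and learn these weights gradually in the manner of Jerrum et al. (2004). Part (i) below uses the first-intersection decomposition familiar from the theory of the bubble diagram (Madras and Slade, 1993).

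**Lemma 9 (Concatenation)** *(i) For all nodes $s,u,v$, we have $\sigma_{su}\sigma_{uv}\le B\sigma_{sv}$. (ii) If $\rho(R)\le1$, then $B\le n$.*

**Proof.** (i) Take self-avoiding walks $w:s\to u$ and $w':u\to v$. Let $j$ be the first node of $w$ that lies on $w'$. Following $w$ to $j$ and then $w'$ to $v$ gives a self-avoiding walk. The unused pieces are self-avoiding walks $j\to u$ and $u\to j$. These three walks and $j$ determine $(w,w')$. Hence $\sigma_{su}\sigma_{uv}\le\sigma_{sv}\sum_j\sigma_{uj}^2$.

(ii) By continuity we may assume $\rho(R)<1$. Let $P=(I-R)^{-1}=\sum_lR^l$, which is positive definite. A self-avoiding walk $i\to j$ followed by any walk $j\to j$ can be recovered from the concatenation. So $\sigma_{ij}P_{jj}\le P_{ij}$, and likewise $\sigma_{ij}P_{ii}\le P_{ij}$. Therefore $\sigma_{ij}^2\le P_{ij}^2/(P_{ii}P_{jj})\le1$. □

**Theorem 10 (Approximating self-avoiding walk-sums)** *Given an upper bound on $B$, all the $\sigma_{ij}$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in that bound, the input length and $1/\varepsilon$. In particular, the time is polynomial whenever $\rho(R)\le1$.*

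**Proof.** Fix a source $s$. Suppose first that we have guesses $c_v$ with $\sigma_{sv}/c_v\in[\frac16,6]$. The self-avoiding walks from $s$ form a tree, in which the parent of a walk is obtained by deleting its last step. Give a walk $w$ ending at $u$ the weight $W(w)=\phi(w)/c_u$.

In each step, choose $v\in V$ uniformly. If $v$ is the current endpoint, propose the parent. Otherwise propose appending $v$. Reject invalid proposals, and accept a valid proposal $w'$ with probability $\frac12\min\{1,W(w')/W(w)\}$. This chain is lazy and reversible, with stationary law proportional to $W$.

By Lemma 9(i), the subtree rooted at $w$ has total weight at most

$$\phi(w)\sum_v\frac{\sigma_{uv}}{c_v}\le\frac{6nB\,\phi(w)}{\sigma_{su}}\le36nB\,W(w).$$

This subtree lies inside that of the parent $w^-$. So its weight is at most $36nB\min\{W(w),W(w^-)\}$. Its stationary probability is therefore at most $72n^2B$ times the stationary flow from $w$ to $w^-$.

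The tree has depth less than $n$. By the Cauchy–Schwarz inequality along paths to the root,

$$\operatorname{var}f\le\mathbb E\big(f-f(\text{root})\big)^2\le n\sum_{w\ne\text{root}}\Pr(\text{subtree of }w)\,\big(f(w)-f(w^-)\big)^2.$$

Hence the spectral gap is at least $1/(72n^3B)$.

The stationary probability $p_v$ of ending at $v$ is proportional to $\sigma_{sv}/c_v$, so it is at least $1/(36n)$. Only the root ends at $s$. Polynomially many runs started from the root therefore estimate every $p_v$ to the desired relative accuracy. This yields $\sigma_{sv}=c_vp_v/(c_sp_s)$.

To obtain the guesses, replace $R$ by $\beta R$ with $\beta\le1$, which cannot increase $B$. If $v$ is at graph distance $d$ from $s$, then

$$\beta^d(R^d)_{sv}\le\sigma_{sv}(\beta)\le\beta^d(R^d)_{sv}+\beta^{d+1}\sum_{l<n}(R^l)_{sv}.$$

We can thus compute $\beta_0$, with $\log(1/\beta_0)$ polynomial in the input length, for which the left side is within a factor two of $\sigma_{sv}(\beta_0)$ for every $v$.

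Now raise $\beta$ to $1$ by factors of at most $1+1/n$. Each increase changes every $\sigma_{sv}$ by a factor less than three. Estimates within a factor two at one stage are therefore valid guesses at the next. There are polynomially many stages and sources, and repetition controls the total failure probability. □

The spectral threshold cannot be raised.

**Proposition 11 (Hardness beyond walk-summability)** *For every fixed $\gamma>0$, it is NP-hard to approximate $\sigma_{st}$ within a factor two for non-negative weights with $\rho(R)\le1+\gamma$.*

The reduction is in Appendix A.

## 6. Conclusion

Attractive models with convex radial potentials and at most four components admit polynomial-time approximate inference on every graph and at every temperature. The reason is that a slow mode of the amplitudes would have to be visible to an increasing function, and Proposition 3 rules this out. Self-avoiding walk-sums with non-negative weights are tractable up to the walk-summability threshold, and hard in the worst case beyond it.

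Several questions remain. We have not proved Theorem 7 for $N\ge5$. The only missing ingredient is the total positivity of $\Xi_d$ for $d\ge3$, which would follow from (F2) in those dimensions. Our polynomial bounds have high degree because the algorithms are nested, and a direct analysis of cluster algorithms by Lemma 4 might give practical ones. Finally, Theorem 7 estimates covariances with additive error. Combining it with the method of Section 5 may give relative error for covariances that are exponentially small.

## Appendix A. Detailed Proofs

**Proof of Lemma 1** Let $e_i$ be the $i$th coordinate vector of $\mathbb R^V$, and put $(T_i\Phi)(t)=\frac12\int_0^\infty\Phi(t+se_i)\,ds$. As a function of $x_i$, the quantity $(T_i\Phi)(x^2)$ is Lipschitz and compactly supported, with derivative $-x_i\Phi(x^2)$ almost everywhere. Integration by parts gives

$$\int x_ix_j\,\Phi(x^2)\,e^Hdx=\int\Big(\mathbf 1\{i=j\}+\sum_kr_{ik}x_kx_j\Big)(T_i\Phi)(x^2)\,e^Hdx.$$

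Iterating $l$ times produces the terms of $\mu_{ij}$ with walks of length less than $l$, together with a remainder indexed by walks of length $l$ from $i$. These walks have total weight at most $\Gamma^l$. Any product of $l$ operators $T_v$ applied to $\Phi$ vanishes outside $[0,1]^V$. It is bounded by $\|\Phi\|_\infty(n/2)^l/l!$, because the holding times must sum to at most $n$. So the remainder tends to zero, and the series converges absolutely. □

**Proof of Lemma 5** Condition further on $\lfloor My_a\rfloor$ for every $a$. The conditional density of $y$ is proportional to (3), restricted to one cell and multiplied by the rounding probabilities of the coordinates other than $b$. By (8), $\Psi$ varies by a factor at most $\exp(1)$ on the cell. At the cost of that factor we may drop $\Psi$, after which different nodes are independent.

Suppose $N\ge2$ and $b$ is the coordinate $t_i$. The coordinate $1-u_i$ is handled symmetrically. Write $Mt_i=k+\alpha$ and $Mu_i=l+\beta$, with integers $k,l$ and $\alpha,\beta\in(0,1)$. The density of $(\alpha,\beta)$ is proportional to

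$$\Big(\frac{k+\alpha}{k+1}\Big)^{N_1/2-1}\Big(\frac{l+\beta}{l+1}\Big)^{N_2/2-1}\kappa(\beta)\,\mathbf 1\{\alpha+\beta\le M-k-l\},$$

where $\kappa(\beta)$ is $\beta$ or $1-\beta$. We have $M-k-l\ge1$, since the cell has positive probability.

This expression is at most $(\alpha\beta)^{-1/2}$, so its integral is at most $4$. On the square $[\frac14,\frac12]^2$, which has area $\frac1{16}$, it is at least $\frac14$, and there $\alpha(1-\alpha)\ge\frac3{16}$. The required conditional expectation is therefore at least

$$\exp(-1)\cdot\frac14\cdot\frac1{16}\cdot\frac14\cdot\frac3{16}>\frac1{4000}.$$

For $N=1$, omit $\beta$, which only improves the bound.

The same square gives the bound on $q$ used in Theorem 7. A label of positive probability is a corner of some cell of positive probability. On the square in that cell, the rounding probability is at least $\frac1{16}$, and the reference density of $(t_i,u_i)$ is at least a positive constant. So the label has probability at least a constant times $M^{-2}$. □

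**Proof of Corollary 8** The node laws are symmetric, so Jensen's inequality gives $Z\ge1$. Also $H(x)\le\Gamma\sum_i(1+|x_i|^2)$. Since $U(t)\ge ct^{1+c}-C$ for some positive constants $c$ and $C$, the quantity

$$I=\int e^{(\Gamma+1)(1+|x|^2)}\,\nu(dx)$$

has $\log I$ bounded by a polynomial in $\Gamma$. Configurations with some $|x_i|>L$ contribute at most $e^{-L^2}I^n$ to $Z$. Taking $L^2=n\log I+\log(1/\varepsilon)$ makes this at most $\varepsilon Z$.

Restrict each node to the ball of radius $L$ and rescale. The result is an admissible model whose parameters $\Gamma$ and $\Lambda$ are polynomially bounded. The change in each node's normalization is a one-dimensional integral. Now apply Theorem 7. □

**Proof of Proposition 11** We may take $\gamma<1$ rational. We reduce from deciding whether a connected graph on $n$ nodes has a Hamiltonian path from $s$ to $t$.

Replace each edge $\{u,v\}$ by a new clique on $k$ nodes, with edge weights $(1+\gamma/2)/k$. Join one node of the clique to $u$, and another to $v$, by edges of weight $\gamma/(2n)$. Every row sum of the resulting matrix is at most $1+\gamma$, so $\rho(R)\le1+\gamma$.

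A self-avoiding walk from $s$ to $t$ must cross each clique that it enters. Let $\lambda$ be the total weight of the crossings of one clique, including the two joining edges. It can be computed exactly, and

$$\sigma_{st}=\sum_w\lambda^{l(w)},$$

where $w$ ranges over the self-avoiding walks from $s$ to $t$ in the original graph.

There are $(k-2)(k-3)\cdots(k-l)$ crossings that use $l$ clique edges. Take $k\ge8/\gamma$ and $l=\lceil\gamma k/8\rceil$, so that $k-l\ge k(1-\gamma/4)$. Since $(1+\gamma/2)(1-\gamma/4)\ge1+\gamma/8$,

$$\lambda\ge\Big(\frac\gamma{2n}\Big)^2\frac{(1+\gamma/8)^{l-1}}k.$$

Thus $\lambda\ge5\,n!$ for some $k$ polynomial in $n$. If a Hamiltonian path exists, then $\sigma_{st}\ge\lambda^{n-1}$. Otherwise $\sigma_{st}\le n!\,\lambda^{n-2}\le\lambda^{n-1}/5$. An estimate within a factor two distinguishes these cases. □
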